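# One Integrator or a Finite Horizon: Smooth Safety Controllers for Fast-Sampled General Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samari and Lavaei obtain safety controllers for input-nonaffine systems by making two concessions: they add one integrator to the plant, and they accept a finite horizon. We ask whether either is needed. Consider a smooth plant with small sampling time $\tau$, a compact convex input set, and a strict control barrier certificate with a compact sublevel set. We prove that either concession alone suffices. Without an integrator, a smooth static feedback of large gain $L$ is certified safe for a number of steps of order $\min\{L/\tau,\,1/\tau^2\}$. With one integrator, a single smooth controller is certified safe forever, for all small $\tau$. The static order is optimal for every planar plant that cannot stop, has a bounded safe set, and has an initial set with interior. For gains beyond order $1/\tau$, optimality assumes a positive, arbitrarily small disturbance bound. Finally, we give a disturbed single-input plant for which the discrete integrator cannot be replaced by a discretized continuous-time integrator with a fixed Lipschitz law.

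## 1 Introduction

A control barrier certificate (CBC) asserts that a suitable input exists at every state. An implementation needs a rule that selects these inputs, preferably a continuous one. For input-affine systems in continuous time, the suitable inputs form a convex set, and local choices can be averaged. For general nonlinear systems this set may be disconnected, and a continuous selection may not exist.

Samari and Lavaei [1] treat general nonlinear systems by turning the input into a state, $u^+=\vartheta(x,u)$. They also let the certificate grow by a constant $c$ per step, which limits the guarantee to a finite horizon. Both devices help them reach linear matrix inequalities. It is natural to ask what each device contributes to the *existence* of a smooth safety controller. We answer this for plants of the form $x^+=x+\tau f(x,u)$ with small $\tau$. Both case studies in [1] have this form.

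**State-of-the-art.** Artstein's argument [2] turns a strict barrier function of an input-affine system into a smooth safe feedback; see [3, Proposition 1]. Without affinity, continuous feedback can fail for stabilization [4], and Mestres and Cortés [5, Remark II.5] show the same for safety. Kvalheim and Koditschek [6] and de Sa and Ames [3] give topological obstructions to making a set invariant. These negative results concern exact invariance. They do not say how long a continuous controller can keep an initial set away from an unsafe set.

Adding integrators is an established tool for stabilization [7] and for barrier functions [8]. The safety guarantees of [1, 8] require a certificate for the *augmented* system, whose existence is not deduced from a CBC of a general plant.

Our constructions draw on two earlier ideas. Coron and Rosier [9] obtain continuous time-periodic feedback from a control Lyapunov function, at the price of an external clock. Drakunov [10] handles unknown control directions with a feedback that is periodic in a sliding variable.

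**Primary contributions.** Assume fast sampling and a CBC with a compact sublevel set.

1. A smooth static feedback enforces a slightly modified certificate (Theorem 1). A CBC of positive rate keeps its constant $c$. A strict CBC gives $c=O(\tau/L)$ for large gains $L$ up to order $1/\tau$.
2. A strict CBC of the plant yields an augmented CBC with $c=0$ and a smooth one-integrator controller (Theorem 2). This gives, at the level of existence, the infinite-horizon guarantee that [1] leaves for future work. No external clock is used.
3. For planar plants that cannot stop, with a bounded safe set and an initial set with interior, we bound the horizon of *every* continuous static feedback (Theorem 3). Under arbitrarily small disturbances, the bound matches the first result up to a constant. This turns an obstruction of the kind in [3, 6] into a sharp estimate.
4. For a disturbed single-input plant with a strict CBC, every fixed Lipschitz law $u^+=u+\tau v(x,u)$ fails for small $\tau$ (Proposition 1). The particular integrator of [1] therefore matters.

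**Organization.** Section 2 states the problem. Sections 3 and 4 construct the static and dynamic controllers. Section 5 proves the upper bounds, Section 6 treats two examples, and Section 7 concludes.

## 2 Sampled Nonlinear Framework

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\operatorname{meas}$ for Lebesgue measure, and $s_+=\max\{s,0\}$. Smooth means $C^\infty$. The letters $C$ and $C_0$ denote constants that are at least $1$, and $C$ may change from line to line. They may depend on the plant, the disturbance bound, the sets and the CBC. They never depend on $\tau$ or on the parameters $\lambda$, $N$, $L$.

### 2.2 Sampled General Nonlinear Systems

**Definition 1 (Plant).** The plant is
$$x^+=x+\tau\big(f(x,u)+d\big),\qquad u\in U,\quad |d|\le\delta. \tag{1}$$
Here $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is smooth, $\tau\in(0,1]$, and $U$ is compact and convex with $0\in\operatorname{int}U$. The disturbance $d$ may change at each step. Its bound $\delta\ge0$ may be zero, as it is in [1]. A nonempty initial set $\mathcal X_{\rm o}$ and an unsafe set $\mathcal X_1$ are given.

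### 2.3 Control Barrier Certificates

**Definition 2 (CBC).** Let $B:\mathbb R^n\to\mathbb R_{\ge0}$ be smooth, and let $0<\eta<\gamma$. Suppose that $B\le\eta$ on $\mathcal X_{\rm o}$, that $B\ge\gamma$ on $\mathcal X_1$, and that $K=\{B\le\gamma\}$ is compact. Put
$$g(x,u)=\nabla B(x)^\top f(x,u)+\delta|\nabla B(x)|,\qquad \Sigma=\{\eta\le B\le\gamma\}.$$
We call $B$ a *CBC with rate* $\rho\ge0$ if
$$\min_{u\in U}g(x,u)<\rho\qquad\text{for all }x\in\Sigma. \tag{2}$$
A CBC with rate $0$ is called *strict*.

For $x\in K$ and $u\in U$, Taylor's formula gives
$$|x^+-x|+|B(x^+)-B(x)|\le C\tau,\qquad B(x^+)-B(x)\le\tau g(x,u)+C\tau^2. \tag{3}$$
For small $\tau$, condition (2) thus gives on $\Sigma$ the inequality of [1, Definition 2]: some input achieves $B(x^+)\le B(x)+c$, with $c=\tau\rho$. Nothing is assumed about how this input depends on $x$.

### 2.4 Static and Augmented Closed Loops

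A *static feedback* is a continuous map $\kappa:\mathbb R^n\to U$. We fix a closed cube $Q\supset K$. The *gain* of $\kappa$ is its Lipschitz constant on $Q$, which may be infinite.

Following [1], the *augmented system* consists of the state equation in (1) and
$$u^+=\vartheta(x,u)+\tau d',\qquad |d'|\le\delta. \tag{4}$$
Its initial set is $\mathcal X_{\rm o}\times U_{\rm o}$, where $U_{\rm o}=(1-\epsilon_2)U$ for an arbitrary fixed $\epsilon_2\in(0,1)$. A state $(x,u)$ is unsafe if $x\in\mathcal X_1$ or $u\notin\operatorname{int}U$.

**Definition 3 (Horizon and Closed-Loop Certificate).** Consider either closed loop, and denote its state by $\xi$. Its *horizon* $T\le\infty$ is the first time at which some trajectory from the initial set is unsafe.

A *certificate with gap $\Gamma>0$ and slack $c\ge0$* is a smooth function $V\ge0$ such that, for some $\eta'$:

- $V\le\eta'$ on the initial set;
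- $V\ge\eta'+\Gamma$ on the unsafe set;
- $V(\xi^+)\le V(\xi)+c$ for all states and all disturbances.

Summing the last inequality gives $T\ge\Gamma/c$, and $T=\infty$ if $c=0$. For the augmented system, $V$ is an augmented CBC (A-CBC) in the terminology of [1].

> **Problem 1.** Given only a CBC of the plant, what horizon can a continuous controller guarantee without the integrator (4), and what horizon can it guarantee with it?

**Remark 1 (Need for Small Steps).** For arbitrary discrete-time plants, nothing can be guaranteed. Take $x^+=10(u^3-u-x)$, $U=[-2,2]$, $\mathcal X_{\rm o}=[-1,1]$ and $\mathcal X_1=\{|x|\ge2\}$. Every $|x|\le2$ can be sent to $0$, so $x^2$ satisfies the inequality of [1] there with $c=0$.

A safe first input $u(x)$ satisfies $|u^3-u-x|<1/5$, so $u(-1)<-1$ and $u(1)>1$. If it is continuous, there are $x_1<x_2$ with $u(x_1)=-1/2$ and $u(x_2)=1/2$. Safety then forces $x_1>0>x_2$, a contradiction.

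## 3 Design of Static Safety Controllers

A good input may not be continuously selectable. The next lemma selects instead a whole curve of distinct inputs, most of which are good. Such families go back to [2, 9].

**Lemma 1 (Mostly Good Inputs).** Let $B$ be a CBC with rate $\rho$. There are $\sigma>0$, a nondegenerate compact interval $I$, and a smooth curve $a:I\to\operatorname{int}U$ with the following properties.

1. The first coordinate of $a(s)$ is $s$, and $a(I)\not\subset U_{\rm o}$.
2. For every $\varepsilon>0$, there is a smooth $q:\mathbb R^n\times[0,1]\to I$ with $\partial_\theta q>0$ and
$$\operatorname{meas}\{\theta: g(x,a(q(x,\theta)))>\rho-3\sigma\}\le\varepsilon\qquad\text{for all }x\in\Sigma. \tag{5}$$

*Proof.* The set $\Sigma$ is compact, and $\operatorname{int}U$ is dense in $U$. Hence (2) provides $\sigma>0$ and finitely many $v_i\in\operatorname{int}U$ with $\min_i g(x,v_i)<\rho-5\sigma$ on $\Sigma$. Add one more point, from $\operatorname{int}U\setminus U_{\rm o}$, and perturb the points so that their first coordinates are distinct.

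Join the points by segments, in the order of their first coordinates. The result lies in $\operatorname{int}U$ and is a graph over an interval $I$. A sufficiently close smooth graph $a$ satisfies property 1, and $\min_s g(x,a(s))<\rho-5\sigma$ on $\Sigma$. By uniform continuity, there is $\ell>0$ such that each $x\in\Sigma$ has a subinterval of length $\ell$ on which $g(x,a(s))\le\rho-4\sigma$.

For $\beta>0$ and $x\in\mathbb R^n$, consider the probability density on $I$ proportional to $\exp(-\beta g(x,a(s)))$. It is positive, and it is smooth in $(x,s)$ because the term $\delta|\nabla B(x)|$ cancels on normalization. For $x\in\Sigma$, it gives mass at most $e^{-\beta\sigma}\operatorname{meas}(I)/\ell$ to the set where $g>\rho-3\sigma$. Choose $\beta$ so that this bound is at most $\varepsilon$.

Let $q(x,\cdot)$ be the inverse of the distribution function. It is smooth by the implicit function theorem, has $\partial_\theta q>0$, and satisfies (5). ∎

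A clock could sweep through these inputs. A static feedback has no clock, so we use the value of $B$ in its place. As $B$ rises, the state soon reaches a thin layer in which the input is good. The following lemma builds a certificate whose variation is concentrated on these layers.

**Lemma 2 (The Certificate as a Clock).** Let $B$ be a CBC with rate $\rho$. Let $W:\mathbb R^n\times\mathbb R\to U$ be smooth and $1$-periodic in its second argument. Suppose that, for some $\sigma,\alpha>0$,
$$\operatorname{meas}\{\theta\in[0,1]:g(x,W(x,\theta))\le\rho-3\sigma\}\ge\alpha\qquad\text{for all }x\in\Sigma. \tag{6}$$
Then there is $C_0$ such that, for $C_0\le\lambda\le1/(C_0\tau)$, the feedback $u=W(x,\lambda B(x))$ has a certificate with
$$\Gamma=\gamma-\eta-\frac4\lambda,\qquad c=\tau\Big(\frac{(\rho-\sigma)_+}{\alpha}+\frac{C_0}{\lambda}\Big).$$

*Proof.* In $\Sigma\times\mathbb R/\mathbb Z$, consider the disjoint compact sets
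$$E=\{g(x,W(x,\theta))\le\rho-3\sigma\},\qquad F=\{g(x,W(x,\theta))\ge\rho-2\sigma\}.$$
Choose $r\in(0,1]$ and a smooth $\omega:\mathbb R^n\times\mathbb R/\mathbb Z\to[0,1]$ that equals $1$ on $E$ and vanishes within distance $r$ of $F$. Let $e(x)\ge0$ be smooth with zero set $\Sigma$, and define
$$p(x,\theta)=\frac{\omega(x,\theta)+e(x)}{\int_0^1\omega(x,s)\,ds+e(x)},\qquad P(x,\theta)=\int_0^\theta p(x,s)\,ds.$$
By (6), the denominator is positive everywhere, and $0\le p\le1/\alpha$ for $x\in\Sigma$.

Since $p(x,\cdot)$ is nonnegative with mean one, $P(x,\theta)-\theta$ is periodic in $\theta$ and has absolute value at most $1$. In particular, $\nabla_xP$ is bounded uniformly in $\theta$ when $x$ ranges over a compact set. Put
$$\tilde B(x)=\lambda^{-1}P(x,\lambda B(x)),\qquad\text{so that}\qquad|\tilde B-B|\le1/\lambda.$$

Write $\theta=\lambda B(x)$ and $\theta^+=\lambda B(x^+)$. For large $C_0$, (3) gives $|\theta^+-\theta|\le r$ whenever $x\in K$. For $x\in\Sigma$,
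$$\tilde B(x^+)-\tilde B(x)=\frac{P(x^+,\theta^+)-P(x,\theta^+)}{\lambda}+\frac1\lambda\int_\theta^{\theta^+}p(x,s)\,ds. \tag{7}$$
The first term is at most $C\tau/\lambda$. For the second term there are two cases.

- If $(x,\theta)\in F$, then $p(x,\cdot)$ vanishes between $\theta$ and $\theta^+$, and the term is zero.
- Otherwise, (3) gives $\theta^+-\theta\le\lambda\tau(\rho-2\sigma+C\tau)\le\lambda\tau(\rho-\sigma)$, since $\tau\le C_0^{-2}$ is small. The term is then at most $\tau(\rho-\sigma)_+/\alpha$.

Hence $\tilde B(x^+)\le\tilde B(x)+c$ on $\Sigma$.

Take $C_0\ge8/(\gamma-\eta)$. Let $H$ be smooth, nondecreasing and $1$-Lipschitz, equal to $\eta$ on $(-\infty,\eta+2/\lambda]$ and to $\gamma-4/\lambda$ on $[\gamma-1/\lambda,\infty)$. Then $V=H\circ\tilde B$ equals $\eta$ on $\mathcal X_{\rm o}$ and $\eta+\Gamma$ on $\mathcal X_1$, and it grows by at most $c$ in a step from $\Sigma$.

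If $B(x)<\eta$, then $\tilde B(x^+)\le\eta+2/\lambda$, so $V(x^+)$ is the minimum of $V$. If $B(x)>\gamma$, then $V(x)$ is the maximum of $V$. The one-step inequality therefore holds everywhere. ∎

The exact identity (7) is what permits $\lambda$ of order $1/\tau$. A second-order expansion of $\tilde B$ would leave an error of order $\lambda\tau^2$, and would certify only about $\tau^{-3/2}$ steps when $\rho=0$.

**Theorem 1 (Safety without an Integrator).** Let $B$ be a CBC with rate $\rho$. There are a smooth map $W$ with values in $\operatorname{int}U$ and a constant $C_0$ with the following property. For $C_0\le\lambda\le1/(C_0\tau)$, the static feedback
$$\kappa_\lambda(x)=W(x,\lambda B(x))$$
has gain at most $C_0\lambda$. It has a certificate with gap $\gamma-\eta-4/\lambda$ and slack
$$c=\tau\rho\quad\text{if }\rho>0,\qquad\qquad c=C_0\tau/\lambda\quad\text{if }\rho=0.$$

*Proof.* Take $\sigma$ and $a$ from Lemma 1. If $\rho>0$, choose $\alpha\in(0,1)$ with $(\rho-\sigma)_+/\alpha<\rho$. If $\rho=0$, let $\alpha=1/2$. Define
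$$W(x,\theta)=a\big(q(x,\sin^2\pi\theta)\big).$$
The image of Lebesgue measure on $[0,1]$ under $\theta\mapsto\sin^2\pi\theta$ is absolutely continuous. So (5), with $\varepsilon$ small enough, implies (6). Apply Lemma 2, and enlarge $C_0$ so that its slack is at most $\tau\rho$ when $\rho>0$. The gain bound follows from the chain rule and periodicity. ∎

**Corollary 1 (A Formula without the Model).** If $U=[-\bar u,\bar u]$ and $B$ is strict, then the gain and certificate bounds of Theorem 1 hold for
$$u=\bar u\sin\big(2\pi\lambda B(x)\big). \tag{8}$$
The plant enters only through the constant $C_0$.

*Proof.* The map $W(\theta)=\bar u\sin2\pi\theta$ is onto $U$. By compactness, $\min_\theta g(x,W(\theta))\le-4\sigma$ on $\Sigma$ for some $\sigma>0$. Uniform continuity gives (6) for some $\alpha>0$, and Lemma 2 applies. ∎

## 4 Design of an A-CBC and Dynamic Safety Controller

We now keep the integrator and remove the slack. The inputs of Lemma 1 are distinct, so the current input reveals its own position along the curve. The integrator can therefore act on the plant and count time at once.

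**Theorem 2 (Infinite-Horizon Safety with One Integrator).** Let $B$ be a strict CBC, and let $\epsilon_2\in(0,1)$. There is $C_0$ such that, for each integer $N\ge C_0$, some smooth $\vartheta:\mathbb R^{n+m}\to\operatorname{int}U$ has the following properties for all $\tau\le1/(C_0N)$.

1. The augmented closed loop has a certificate with gap $\gamma-\eta$ and slack $0$. Hence $T=\infty$.
2. Trajectories from the initial set satisfy $|u(k+1)-u(k)|\le C_0/N$ for all $k\ge1$.

*Proof.* Throughout, $N$ is sufficiently large and $N\tau$ is sufficiently small.

*Step 1: the phases.* Apply Lemma 1 with $\varepsilon$ so small that
$$\int_0^1g\big(x,a(q(x,\theta))\big)\,d\theta\le-2\sigma\qquad\text{on }\Sigma. \tag{9}$$
Fix levels $\eta<\eta_1<\eta_2<b_1<b_2<\gamma$, and put $\Sigma'=\{\eta_2\le B\le\gamma\}$. Let $\phi:\mathbb R^n\to[0,1]$ be smooth and compactly supported, equal to $0$ on $\{B\le\eta_1\}$ and to $1$ on $\Sigma'$.

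Since $a(I)\not\subset U_{\rm o}$, there is a strictly increasing affine map $q_0:[0,1]\to I$ such that the arc $S=a(q_0([0,1]))$ misses $U_{\rm o}$. Set
$$w(x,\theta)=a\big(\phi(x)q(x,\theta)+(1-\phi(x))q_0(\theta)\big).$$
This map is globally Lipschitz, and its first coordinate has $\theta$-derivative at least some $\nu>0$.

List the numbers $1/N,\dots,N/N$ as $\theta_0,\dots,\theta_{N-1}$, taking the odd numerators in increasing order and then the even ones in decreasing order. With indices modulo $N$, we have $|\theta_{j+1}-\theta_j|\le2/N$. Put $w_j(x)=w(x,\theta_j)$ and $r=\nu/(7N)$. For every $x$, the points $w_j(x)$ are at mutual distance at least $7r$.

*Step 2: the controller.* For $i=1,2$, let $\psi_i:\mathbb R^m\to[0,1]$ be smooth, with $\psi_i(v)=1$ for $|v|\le ir$ and $\psi_i(v)=0$ for $|v|\ge(i+1)r$. Define
$$\vartheta(x,u)=w_0(x)+\sum_{j=0}^{N-1}\psi_2\big(u-w_j(x)\big)\big(w_{j+1}(x)-w_0(x)\big). \tag{10}$$
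At most one summand is nonzero, so $\vartheta\in\operatorname{int}U$ by convexity. If $|u-w_j(x)|\le2r$, then $\vartheta=w_{j+1}(x)$. If $u$ is at distance at least $3r$ from every $w_j(x)$, then $\vartheta=w_0(x)$.

*Step 3: averaging.* We use the standard first-order corrector of averaging theory. Put
$$G_j(x)=g(x,w_j(x)),\qquad \bar G=\frac1N\sum_jG_j,\qquad \chi_j=\phi\sum_{0\le i<j}(\bar G-G_i),\qquad B_j=B+\tau\chi_j.$$
The term $\delta|\nabla B|$ cancels in $\bar G-G_i$, so $\chi_j$ is smooth. Moreover, $\chi_N=\chi_0=0$, and $|\chi_j|+|\nabla\chi_j|\le CN$ everywhere.

On $\Sigma'$, the function $\bar G$ is a Riemann sum for (9), so $\bar G\le-2\sigma+C/N$. For $x\in\Sigma'$ and $|u-w_j(x)|\le2r$, we have $u\in U$, and (3) gives
$$\begin{aligned}B_{j+1}(x^+)-B_j(x)&=B(x^+)-B(x)+\tau\big(\chi_{j+1}(x^+)-\chi_{j+1}(x)\big)+\tau\big(\bar G(x)-G_j(x)\big)\\&\le\tau\big(\bar G(x)+Cr+CN\tau\big)\le0.\end{aligned} \tag{11}$$
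Since $|B_j-B|\le CN\tau$, we also have, for all $j$ and all $u\in U$,
$$B(x)\ge\gamma\ \Rightarrow\ B_j(x)\ge b_2,\qquad\quad B(x)\le\eta_2\ \Rightarrow\ B_j(x^+)\le b_1. \tag{12}$$

*Step 4: the A-CBC.* Choose a smooth $\psi_{\rm o}:\mathbb R^{n+m}\to[0,1]$, independent of $N$, that equals $1$ on $\{B\le\eta\}\times U_{\rm o}$ and has compact support in $\{B<\eta_1\}\times(\operatorname{int}U\setminus S)$. On this support, every $w_j(x)$ lies in $S$. For large $N$, the input $u$ is therefore farther than $3r$ from all of them there.

Let $H$ be smooth and nonincreasing, equal to $1$ on $(-\infty,b_1]$ and to $0$ on $[b_2,\infty)$. Define
$$J(x,u)=\psi_{\rm o}(x,u)+\sum_j\psi_1\big(u-w_j(x)\big)H\big(B_j(x)\big).$$
At most one term is nonzero, so $0\le J\le1$, and $J=1$ on the initial set. For large $N$, the $3r$-neighborhood of $a(I)$ lies in $\operatorname{int}U$. Together with (12), this gives $J=0$ whenever $B(x)\ge\gamma$ or $u\notin\operatorname{int}U$.

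We claim that $J(x^+,u^+)\ge J(x,u)$. We may assume $J(x,u)>0$, so that $x\in K$ and $u\in U$. By Step 2, $\vartheta(x,u)=w_i(x)$, where $i=0$ if the nonzero term is $\psi_{\rm o}$, and $i=j+1$ if it is the $j$th summand. Hence
$$|u^+-w_i(x^+)|\le C\tau\le r, \tag{13}$$
and so $J(x^+,u^+)=H(B_i(x^+))$.

If $B(x)\le\eta_2$, this value is $1$ by (12). Otherwise $x\in\Sigma'$ and $i=j+1$, and (11) gives
$$J(x^+,u^+)\ge H(B_j(x))\ge J(x,u).$$
This proves the claim, and $V=\gamma-(\gamma-\eta)J$ is the required certificate.

Finally, $J=1$ along every trajectory from the initial set. By (13), for each $k\ge1$ the input $u(k)$ lies within $r$ of some $w_j(x(k))$. Therefore
$$|u(k+1)-u(k)|\le r+|w_{j+1}(x(k))-w_j(x(k))|+\tau\delta\le C/N.\qquad∎$$

**Remark 2 (On Choosing $N$).** A fixed $N$ gives one controller for all small sampling times. The choice $N=\lfloor1/(C_0\tau)\rfloor$ gives input increments of order $\tau$ after the first step. The construction is thus compatible with a bounded slew rate.

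## 5 Limits of Static Safety Controllers

We now show that the finite horizon in Theorem 1 is unavoidable, and that its order is correct. We use two facts from plane topology.

A *region* is a compact connected planar surface bounded by finitely many disjoint Jordan curves. Its *filling* is the closed Jordan domain bounded by the outer curve. A *cell* is a closed square of a square grid. A connected finite union of cells becomes a region when slightly thickened in the maximum norm.

**Lemma 3 (Invariant Regions).** If a continuous map $h:\mathbb R^2\to\mathbb R^2$ sends a region into itself, then $h$ has a fixed point.

*Proof.* By the Schoenflies theorem, we may assume that the filling is the unit disc. Then $h$ maps the unit circle into the disc. By Brouwer's theorem, $h$ followed by the radial retraction onto the disc has a fixed point $x$. If $|h(x)|>1$, then $|x|=1$, which is impossible. Hence $h(x)=x$. ∎

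The second fact is a classical consequence of Brouwer's translation theory; see [11, Section 1].

**Lemma 4 (Free Discs).** Let $h$ be an orientation-preserving homeomorphism of $\mathbb R^2$ without fixed points. If an open topological disc $D$ satisfies $h(D)\cap D=\emptyset$, then $h^k(D)\cap D=\emptyset$ for all $k\ge1$.

**Theorem 3 (Plants That Cannot Stop).** Let $n=2$. Suppose that $\mathcal X_{\rm o}\subset Q$ has nonempty interior, that $\mathbb R^2\setminus Q\subset\mathcal X_1$, and that $f\ne0$ on $Q\times U$. There is $C_0$ such that the following hold for every $\tau\le1/C_0$ and every continuous static feedback $\kappa$.

- **(a)** The closed loop has no certificate with slack $0$.
- **(b)** If $\kappa$ has gain at most $L$, where $1\le L\le1/(C_0\tau)$, then $T\le C_0L/\tau$.
- **(c)** If $\delta>0$, then $T\le2\operatorname{meas}(Q)/(\delta\tau)^2$, whatever the gain.

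Parts (a) and (b) include the case $\delta=0$. Part (a) is a discrete-time counterpart of the obstruction in [3, Theorem 3]. Parts (b) and (c) bound the true horizon, irrespective of any certificate.

*Proof.* Let $\Pi$ be the nearest-point projection onto $Q$, and put
$$v(x)=f(\Pi x,\kappa(\Pi x)),\qquad h(x)=x+\tau v(x).$$
We have $\mu\le|v|\le C$, where $\mu>0$ and $C$ do not depend on $\kappa$. So $h$ has no fixed point, and on $Q$ it is the undisturbed closed loop.

Fix a closed disc $D\subset\mathcal X_{\rm o}$, and let $D'$ be the concentric disc of half the radius. For small $\tau$, the set $h(D')$ meets $D'$.

**(a)** Suppose that $V$ has slack $0$. By Sard's theorem, it has a regular value $b\in(\eta',\eta'+\Gamma)$. The set $\{V\le b\}$ lies in $Q$, so its component $A$ containing $D$ is a region. The image $h(A)$ is connected, lies in $\{V\le b\}$, and meets $A$. Hence $h(A)\subset A$, contradicting Lemma 3.

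**(b)** The field $v$ is $\ell$-Lipschitz with $\ell=CL$. Choose $C_0$ so that $\tau\ell<1$. The maps $x\mapsto x+s\tau v(x)$, $0\le s\le1$, are then homeomorphisms. Thus $h$ preserves orientation, and Lemma 4 applies.

Let $O$ be a disc with center $z$ and radius $\mu/(2\ell)$, and put $e=v(z)/|v(z)|$. On $O$ we have $e^\top v\ge\mu/2$, so $h$ increases the coordinate $e^\top x$ by at least $\tau\mu/2$.

Suppose that an orbit of $h$ visits $O$ at times $i<j$, with $|e^\top(x(i)-x(j))|<\tau\mu/2$. The segment joining these two points is disjoint from its image under $h$. The same holds for a thin convex open neighborhood of the segment. The orbit returns to this neighborhood, contradicting Lemma 4.

The visits to $O$ therefore have $e$-coordinates at least $\tau\mu/2$ apart. There are at most $1+2/(\tau\ell)\le3/(\tau\ell)$ of them. The square $Q$ is covered by at most $C\ell^2$ such discs, so every orbit leaves $Q$ within $C\ell/\tau$ steps.

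**(c)** We use a quantitative form of Conley's passage from perturbed orbits to trapping sets [12]. Take cells of diameter $\delta\tau$, and let $A_0$ be the union of the cells meeting $D'$. For small $\tau$, we have $A_0\subset D$. Define $A_{k+1}$ as the union of $A_k$ and all cells meeting $h(A_k)$.

Since $h(A_0)$ meets $A_0$, every $A_k$ is connected. Also $h(A_k)\subset\operatorname{int}A_{k+1}$. If $A_{k+1}=A_k$, a slight thickening of $A_k$ would be a region mapped into itself, contradicting Lemma 3. Hence $A_k$ contains at least $k+1$ cells.

From $x\in Q$, a disturbance can move the next state to any point of a cell containing $h(x)$. By induction, for $k<T$, every point of $A_k$ is reachable from $\mathcal X_{\rm o}$ in at most $k$ steps, and hence lies in $Q$. Each cell has area $(\delta\tau)^2/2$. So $k+1\le2\operatorname{meas}(Q)/(\delta\tau)^2$ for every $k<T$. ∎

**Corollary 2 (The Static Horizon Law).** Suppose that the plant has a strict CBC. Let $T^*(\tau,L)$ be the supremum of the horizons of static feedbacks with gain at most $L$. For all sufficiently small $\tau$ and all sufficiently large $L\le\infty$,
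$$T^*(\tau,L)\ge\frac1C\min\Big\{\frac L\tau,\frac1{\tau^2}\Big\}.$$
If, in addition, $\delta>0$ and the hypotheses of Theorem 3 hold, then
$$T^*(\tau,L)\le C\min\Big\{\frac L\tau,\frac1{\tau^2}\Big\}.$$

*Proof.* For the lower bound, apply Theorem 1 with $\lambda=C_0^{-1}\min\{L,1/\tau\}$, and use $T\ge\Gamma/c$. For the upper bound, use Theorem 3(b) when $L\le1/(C_0\tau)$, and Theorem 3(c) otherwise. ∎

## 6 Case Studies

**First Case Study.** We show that the static law is attained for all $n\ge2$ and $m\ge1$. Consider a unit-speed vehicle with $n-2$ additional stable states:
$$f(x,u)=(\cos u_1,\ \sin u_1,\ -x_3,\dots,-x_n),\qquad U=[-\pi,\pi]^m.$$
Let $\mathcal X_{\rm o}=\{|x|\le1\}$, $\mathcal X_1=\{|x|\ge2\}$ and $B=|x|^2$. Write $x=(y,z)$ with $y\in\mathbb R^2$. For $1\le|x|\le2$, we have $|y|+|z|^2\ge1$, and so
$$\min_ug(x,u)=-2|y|-2|z|^2+2\delta|x|\le-2+4\delta.$$
Thus $B$ is strict for $\delta<1/2$.

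The plane $z=0$ is invariant under disturbances parallel to it, and Theorem 3 applies in that plane. For $0<\delta<1/2$, both bounds of Corollary 2 therefore hold. The best continuous static feedback lasts $\Theta(\tau^{-2})$ steps, and for $m=1$ formula (8) attains this order. By Theorem 2, one integrator keeps the same vehicle safe forever.

**Second Case Study.** The integrator (4) is a unit delay. It is more general than the Euler discretization $u^+=u+\tau v(x,u)$ of $\dot u=v$. The second controller example in [1], for the ten-state system, already uses this freedom: its coefficient of $u_i$ in $u_i^+$ is close to $-1$. We show that the freedom can be essential.

Let $x=(y,z)\in\mathbb R^2$, $U=[-1,1]$, $\mathcal X_{\rm o}=\{|x|\le2\}$ and $\mathcal X_1=\{|x|\ge3\}$. Take
$$f(x,u)=\big(-\Lambda(y),\ 1-2u(u+y)\big), \tag{14}$$
where $\Lambda$ is smooth, vanishes on $[-1,1]$, and satisfies $y\Lambda(y)>0$ elsewhere.

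The second component $f_2$ equals $1$ at $u=0$, and is at most $-1$ at one of $u=\pm1$. For $B=|x|^2$, it follows that
$$\min_u\nabla B^\top f\le-2y\Lambda(y)-2|z|<0\qquad\text{for }2\le|x|\le3.$$
So $B$ is strict for small $\delta>0$, and Theorem 2 applies.

**Proposition 1 (A Continuous-Time Integrator Is Not Enough).** For the plant (14), fix $\delta>0$, $\epsilon_2\in(0,1)$ and a Lipschitz function $v:\mathbb R^3\to\mathbb R$. For all sufficiently small $\tau$, the augmented closed loop with $\vartheta=u+\tau v(x,u)$ has a finite horizon.

*Proof.* Suppose that $T=\infty$. Write $p=(z,u)$, and let $\Pi$ be the projection onto $R=[-3,3]\times[-1,1]$. For $|y|\le1$, define
$$h_y(p)=p+\tau\big(f_2(y,\Pi p),\,v(y,\Pi p)\big).$$
For small $\tau$, these maps are homeomorphisms of the plane. A fixed point of $h_y$ in $R$ satisfies $2u(u+y)=1$. Hence it has $u\ne0$, with $u<0$ if $y=-1$ and $u>0$ if $y=1$.

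Put $s=\tau\delta/3$. From $(y,p)\in[-1,1]\times R$, the disturbances can produce any next state $(y',p')$ with $|y'-y|\le s$ and $|p'-h_y(p)|\le2s$.

Choose $-1=y_0<\dots<y_M=1$, with spacing at most $s$, such that $\sup|h_y-h_{y'}|<s$ for $y,y'$ in the same subinterval. Take cells of diameter $s$ in the $p$-plane, and let $A$ be the union of those meeting a small fixed disc about $0$. For small $\tau$, the set $[-1,1]\times A$ lies in the initial set, and every $h_y(A)$ meets $A$.

Start from $A_0=\dots=A_M=A$. Repeatedly, for $|i-j|\le1$, add to $A_j$ all cells meeting the closed $s$-neighborhood of $h_{y_i}(A_i)$. Each $A_j$ stays connected. Every point of $\{y_j\}\times A_j$ is reachable, so $A_j\subset\operatorname{int}R$. The process therefore stabilizes, and then
$$h_y(A_i\cup A_{i+1})\subset\operatorname{int}(A_i\cap A_{i+1})\qquad\text{for }y\in[y_i,y_{i+1}].$$

By compactness, these inclusions persist when the $A_i$ are slightly thickened to regions. Let $\Delta_i\subset R$ be the fillings of these regions. A plane homeomorphism maps the inside of a Jordan curve onto the inside of its image. Therefore
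$$h_y(\Delta_i\cup\Delta_{i+1})\subset\operatorname{int}(\Delta_i\cap\Delta_{i+1})\qquad\text{for }y\in[y_i,y_{i+1}].$$

For such $y$, all fixed points of $h_y$ in $\Delta_i\cup\Delta_{i+1}$ lie in the interior of both sets, and none lies on $u=0$. By homotopy invariance and excision, the Brouwer degree
$$\deg\big(\mathrm{id}-h_{y_i},\ \operatorname{int}\Delta_i\cap\{u>0\},\ 0\big)$$
does not depend on $i$.

For $i=0$ this degree is $0$, because no fixed point has $u>0$. For $i=M$, every fixed point in $\Delta_M$ has $u>0$. The degree is then the fixed-point index of a map sending a closed topological disc into its interior, which is $1$. This is a contradiction. ∎

## 7 Conclusion and Discussion

For fast-sampled plants with a strict CBC as in Definition 2, either concession made in [1] suffices for a smooth safety controller, and in general one of them is needed. The slack alone gives order $\tau^{-2}$ steps, which is the exact worst-case order under disturbances. The integrator alone gives an infinite horizon.

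These results start from a given CBC and do not provide a method for finding one. The constructions use the plant only through $g$ and bounds on $f$. Under the full-rank condition of [1], a single noise-free trajectory determines both. The resulting certificates are not quadratic, so they lie outside the matrix inequalities of [1]. We have not optimized the constants or the admissible sampling time.

One case remains open. When $\delta=0$ and the gain exceeds order $1/\tau$, Theorem 3 excludes smooth certificates with zero slack, but it does not bound the true static horizon.
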